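\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Reweighted Pliable Lasso:\\ Minimax Prediction for Arbitrary Modifying Variables}
\author{Claude}
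\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $s$ active predictors out of $p$ and $K$ modifying variables, the known prediction bound for the sparse-group pliable Lasso (SGPL) has order $s(1+K)\log\{p(1+K)\}/n$. It assumes a restricted eigenvalue condition on the interaction design and a cone condition on the error. We remove both assumptions for Gaussian predictors with well-conditioned covariance. The modifying variables may be completely arbitrary, and no relation between $n$, $p$ and $K$ is required. A polynomial-time reweighted pliable Lasso attains the rate $\{D_s+s\log(ep/s)\}/n$, where $D_s\le s(1+K)$ is the rank of the oracle design. This is the minimax rate for the given modifiers. The result requires $s$ to exceed a threshold that is polylogarithmic in $n$, $p$ and the size of the signal. Without that requirement, a one-step version attains $D_s\log\{p(1+K)\}/n$. In the same setting the SGPL can be inconsistent for every choice of its tuning parameters. A final selection step preserves the SGPL prediction guarantee on fixed designs.
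\end{abstract}

\section{Introduction}

The effect of a biomarker or an exposure often differs from one individual to the next. Varying-coefficient models describe this by letting each regression coefficient depend on modifying variables \citep{hastie1993}. The pliable Lasso \citep{tibshirani2020} fits such models when there are many predictors, and \citet{kim2021} add group structure to it. The sparse-group pliable Lasso (SGPL) of \citet{davoudabadi2026} adds sparsity within groups. Their main theorem bounds its prediction error by a multiple of
\begin{equation}\label{eq:old}
\frac{\sigma^2 s(1+K)\log\{p(1+K)\}}{n\phi^2},
\end{equation}
where $\phi$ is a group restricted eigenvalue (GRE) of the design formed by all products of predictors and modifiers. Ordinary modifiers can make $\phi$ small or zero, however well behaved the predictors are. Dietary measurements are collinear and skewed, spline bases have sparsely populated intervals, and clinical factors have rare levels.

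Sharper rates are known for group-sparse regression. The group Lasso has a rate in which the block size and $\log p$ add rather than multiply \citep{huang2010,lounici2011}. Rates under combined group and element sparsity are given by \citet{cai2022}, \citet{li2023} and \citet{zhang2023}. All of these results assume a restricted eigenvalue, isometry or incoherence property of the full design. \citet{klopp2015} treat sparse varying-coefficient models with a randomly sampled modifier and a lower bound on the sample size. A categorical modifier gives a multi-task problem with a block diagonal design \citep[see][]{koep2019}. In such problems, the guarantees we know of with fewer than about $s\log p$ observations per task use random or evenly spread coefficients \citep{baron2009,obozinski2011}. Exponential weighting needs no design condition \citep{rigollet2012}, but it averages over exponentially many supports. For polynomial-time estimators with sparse output, some condition on the predictors is needed even when $K=0$, under a standard complexity assumption \citep{zhang2014}. This leaves open whether any condition on the modifiers is needed.

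In this article we show that none is. We introduce the reweighted pliable Lasso (RPL), which alternates between a constrained group Lasso fit and an update of observation weights. For Gaussian predictors and \emph{every} modifier matrix, it replaces the product in \eqref{eq:old} by the sum $D_s+s\log(ep/s)$, where $D_s\le s(1+K)$, once $s$ exceeds a polylogarithmic threshold. To our knowledge this is new even for one balanced categorical modifier, that is, for multi-task regression with worst-case coefficients.

Several ingredients come from earlier work. Limiting leverage by weights is classical in robust regression \citep{krasker1982}, and we use it in the form of \citet{cohen2015}. \citet{kelner2023} reweight observations at every iteration in semi-random sparse recovery. Our constraint on the error resembles the spikiness constraint of \citet{negahban2012}. Our rounding step uses the perceptron argument \citep{novikoff1962}, as in mistake bounds for learning positive semidefinite matrices \citep{aaronson2018}. We justify the reuse of data by a description-length argument \citep{dwork2015}. The main new point is that the observations on which the error concentrates can be located, and downweighted, by an update with only polylogarithmically many bits.

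Section~\ref{sec:sgpl} recalls the SGPL bound and shows how the SGPL can fail. Section~\ref{sec:rpl} states the new bounds, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:ext} covers fixed designs and unknown tuning constants, and Section~\ref{sec:disc} discusses what remains open. Proofs are in the Supplementary material.

\section{The sparse-group pliable Lasso and its oracle bound}\label{sec:sgpl}

\paragraph{Notation.}
Individual $i\in\{1,\dots,n\}$, with $n\ge2$, has predictors $x_i\in\R^p$ and modifiers $z_i\in\R^K$. These are the rows of $X$ and $Z$. Put $d=1+K$ and $w_i=(1,z_i)\in\R^d$. The matrix $\Gamma\in\R^{d\times p}$ has columns $\gamma_j=(\beta_j,\theta_j)$, so $\Gamma^\top w_i\in\R^p$ lists the predictor effects for individual $i$. The model is
\begin{equation}\label{eq:model}
y_i=y_i^*+\epsilon_i,\qquad y_i^*=w_i^\top\Gamma^*x_i,\qquad \epsilon\sim N(0,\sigma^2I_n),
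\end{equation}
with $\epsilon$ independent of $X$. As in Theorem~1 of \citet{davoudabadi2026}, the unpenalized intercept terms are left out and $\sigma$ is known. The active set is $\cH=\{j:\gamma_j^*\ne0\}$, and $s$ is an integer with $1\le|\cH|\le s\le n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\Gamma\|_{2,1}=\sum_j\|\gamma_j\|$. The letters $C$ and $c$ denote positive absolute constants. Finally,
\[
\ell=\max\{1,\log(ep/s)\}.
\]

The SGPL adds to the squared error a sum of Euclidean norms, taken over predictors, predictor groups and modifier groups, and an $\ell_1$ norm. Its tuning parameters are $\lambda$ and $\alpha$. Let $\widetilde X$ be the augmented design with rows $x_i\otimes w_i$. The condition $\mathrm{GRE}(\phi,\xi)$ requires
\[
\frac1n\sum_i(w_i^\top\Delta x_i)^2\ge\phi^2\|\Delta_{\cH}\|_F^2
\quad\text{whenever}\quad
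\|\Delta_{\cH^c}\|_{2,1}\le\xi\|\Delta_{\cH}\|_{2,1}.
\]
Theorem~1 of \citet{davoudabadi2026} assumes that the columns of $\widetilde X$ are normalized, that GRE holds, and that the SGPL error lies in this cone. It gives the prediction bound \eqref{eq:old} with probability at least $1-2/(pd)$, and states a similar bound for the coefficients.

If a categorical modifier has one level with fewer than $|\cH|$ individuals, the active columns of $\widetilde X$ are linearly dependent and GRE fails for every $\phi>0$. The next result shows that the modifiers can also defeat the estimator itself, even after they have been orthonormalized.

\begin{proposition}[Inconsistency of the SGPL]\label{prop:fail}
Let $n=20p$, $K=|\cH|=\sigma=1$, let $X$ have independent $N(0,1)$ entries, and let each predictor form its own group. There are a modifier with $\sum_iz_i=0$ and $\sum_iz_i^2=n$, and coefficients with $\sum_i\|\Gamma^{*\top}w_i\|^2=n^3$, for which the following holds. With probability tending to one as $n\to\infty$, the SGPL satisfies $n^{-1}\|\widehat y-y^*\|^2\ge c$ simultaneously for all $(\lambda,\alpha)$.
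\end{proposition}
\begin{proof}The proof is in Section~\ref{supp:fail}.\end{proof}

The same proof applies to the Lasso, the group Lasso and the pliable Lasso.

\section{Reweighted pliable Lasso}\label{sec:rpl}

With arbitrary modifiers, the data need not carry information on all $s(1+K)$ active coefficients. The appropriate count is the effective dimension
\begin{equation}\label{eq:D}
D_s=\min_{\cI\subseteq\{1,\dots,n\}}\bigl\{s\cdot\rank(w_i:i\in\cI)+n-|\cI|\bigr\}.
\end{equation}
It satisfies $s\le D_s\le\min\{n,s(1+K)\}$. For a factor whose levels contain $n_1,\dots,n_d$ individuals, $D_s=\sum_a\min(n_a,s)$.

\begin{proposition}[Effective dimension]\label{prop:dim}
$D_s$ can be computed in polynomial time. If $X$ has a Lebesgue density and $|\cH|=s$, then the active columns of $\widetilde X$ have rank $D_s$ almost surely.
\end{proposition}
\begin{proof}The proof is in Section~\ref{supp:dim}.\end{proof}

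In place of GRE and the cone condition we make the following assumption.

\begin{assumption}[Predictors and signal size]\label{ass}
The matrix $Z$ is fixed and arbitrary. The vectors $x_i\sim N(\mu_i,\Sigma_i)$ are independent, with $\|\mu_i\|_\infty\le1$ and $\kappa I\preceq\Sigma_i\preceq I$ for some $\kappa\in(0,1]$. The number $B\ge1$ satisfies $\sum_i\|\Gamma^{*\top}w_i\|^2\le\sigma^2B$.
\end{assumption}

The $\mu_i$ and $\Sigma_i$ are unknown and may depend on $Z$ in any way. Random modifiers are covered by conditioning. The estimators return coefficients $\widehat\Gamma$ and a set $\cO$ of flagged individuals, for whom they make no claim about the predictor effects. The fitted values are
\begin{equation}\label{eq:fit}
\widehat y_i=w_i^\top\widehat\Gamma x_i\quad(i\notin\cO),\qquad \widehat y_i=y_i\quad(i\in\cO).
\end{equation}
We bound the sum of the prediction error over \emph{all} individuals, the estimation error of the unflagged effects, and the flagged fraction:
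\[
\mathcal L=\frac1n\|\widehat y-y^*\|^2+\frac1n\sum_{i\notin\cO}\|(\widehat\Gamma-\Gamma^*)^\top w_i\|^2+\frac{\sigma^2|\cO|}{n}.
\]

\begin{theorem}[Minimax rate for arbitrary modifiers]\label{thm:main}
Suppose that Assumption~\ref{ass} holds with all $\mu_i=0$. Let $T=\lceil\log_2(nB)\rceil$ and suppose that
\begin{equation}\label{eq:s0}
s\ge T\ell^2\log(2n)+\log^3(2n).
\end{equation}
Then, with probability at least $1-e^{-s}$, the RPL of Algorithm~\ref{alg} satisfies
\[
\mathcal L\le\frac{C\sigma^2}{\kappa^3}\,\frac{D_s+s\ell}{n}\le\frac{C\sigma^2}{\kappa^3}\,\frac{s(1+K+\ell)}{n}.
\]
\end{theorem}
\begin{proof}The proof is in Section~\ref{supp:main}.\end{proof}

Since $s$ is only an upper bound on $|\cH|$, it may be increased to meet \eqref{eq:s0}. If $p$ and $B$ are polynomial in $n$, a multiple of $\log^4n$ suffices. For smaller $s$, and for predictors with nonzero means, one convex program gives the order in \eqref{eq:old} or better.

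\begin{theorem}[One-step bound]\label{thm:one}
Under Assumption~\ref{ass}, with probability at least $1-1/(pd)$, the one-step estimator of Section~\ref{sec:cap} satisfies
\[
\mathcal L\le\frac{C\sigma^2}{\kappa^3}\,\frac{D_s\log(2pd)}{n}.
\]
\end{theorem}
\begin{proof}The proof is in Section~\ref{supp:one}.\end{proof}

Theorem~\ref{thm:one} applies to every fixed pair $(X,Z)$ with predictor entries in $[-1,1]$, once independent $N(0,\kappa)$ perturbations are added to the predictors that enter \eqref{eq:model}. In the example of Proposition~\ref{prop:fail} it gives the error $O(\log n/n)$.

\begin{remark}
For fixed $\kappa$, neither term in Theorem~\ref{thm:main} can be reduced over the class of all coefficients with $s$ active predictors. By Proposition~\ref{prop:dim}, $\sigma^2D_s/n$ is the prediction risk of least squares on the true active set, which is minimax even when that set is known. The term $\sigma^2s\log(p/s)/n$ is necessary in the submodel without interactions when $s\log(p/s)\le cn$ \citep{raskutti2011}. These lower bounds put no restriction on $B$, whereas \eqref{eq:s0} allows $\log B$ to grow up to order $s/(\ell^2\log n)$.
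\end{remark}

\begin{remark}
Take a balanced factor with $d\ge\log p$ levels. The bound \eqref{eq:old} is informative only if each level has many more than $s\log(pd)$ individuals. Theorem~\ref{thm:main} needs only many more than $s$. It allows the signal strengths of different levels, and of different predictors within a level, to differ by many orders of magnitude.
\end{remark}

\begin{remark}
For arbitrary $Z$ the matrix $\Gamma^*$ need not be identifiable. If the observable matrix $n^{-1}\sum_{i\notin\cO}w_iw_i^\top$ has smallest eigenvalue $\psi>0$, both theorems also bound the coefficient error, because $\|\widehat\Gamma-\Gamma^*\|_F^2\le\mathcal L/\psi$.
\end{remark}

\section{Algorithm}\label{sec:alg}

We first replace the matrix with rows $w_i$ by an orthonormal basis of its column space, of dimension $d_0\le\min(n,d)$. This change of parameters preserves the effects $\Gamma^\top w_i$ and $D_s$, and does not enlarge the active set. From now on $\sum_iw_iw_i^\top=I_{d_0}$, so $\|\Gamma^*\|_F^2\le\sigma^2B$. Put
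\[
d_*=D_s/s,\qquad \delta=c_0\kappa,
\]
where $c_0$ is a sufficiently small absolute constant.

\subsection{Leverage Capping and the One-Step Fit}\label{sec:cap}

For weights $\omega\in(0,1]^n$ define
\[
M=B^{-1}I+\sum_i\omega_iw_iw_i^\top,\qquad u_i=\sqrt{\omega_i}\,M^{-1/2}w_i .
\]
The leverage of individual $i$ is $\|u_i\|^2$. To \emph{cap} the weights at level $m\ge s$, repeatedly halve the weight of the first individual whose leverage exceeds $1/m$. Each halving lowers the nonnegative quantity $\log\det(BM)$ by at least $1/(2m)$, so the process ends. At that point
\begin{equation}\label{eq:u}
\sum_iu_iu_i^\top\preceq I,\qquad \max_i\|u_i\|^2\le\frac1m,\qquad \sum_i\|u_i\|^2\le d_* .
\end{equation}
For the last inequality, take a minimizing set $\cI$ in \eqref{eq:D}. The leverages in $\cI$ sum to at most its rank, and each of the others is at most $1/s$.

Sparsity in \eqref{eq:old} is measured by the number of active predictors, so we keep only the predictor-level term of the SGPL penalty. For a set $\cA$ of individuals, let
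\begin{equation}\label{eq:J}
J(\Gamma)=\frac12\sum_{i\in\cA}\omega_i(y_i-w_i^\top\Gamma x_i)^2+\lambda\sum_{j=1}^p\|M^{1/2}\gamma_j\| .
\end{equation}
The \emph{one-step estimator} rescales $y$ to unit noise variance, starts from $\omega_i=1$ and caps at level $m=s\log(2pd)/\delta^3$. It then minimizes \eqref{eq:J} over $\|\Gamma\|_F^2\le B$, using all individuals and $\lambda^2=\{d_*+\log(2pd)\}/\delta$. It flags $\cO=\{i:\omega_i<1\}$ and undoes the rescaling.

\subsection{Variance Step}

Capping at level $m$ can flag about $md_*$ individuals, so the minimax rate requires $m$ of order $s$. At that level GRE can still fail, but only along errors that concentrate on about $s\ell$ individuals. The RPL finds these individuals from the residuals on a validation set $\cV$. It uses
\begin{equation}\label{eq:par}
m=s/\delta^3,\qquad k=m\ell,\qquad \lambda^2=\ell/\delta,\qquad \sigma_0^2=\ell/(d_*+\ell).
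\end{equation}
Given capped weights and a current estimate $\Gamma$, put $r_i=\sqrt{\omega_i}(y_i-w_i^\top\Gamma x_i)$ and solve the convex program
\begin{equation}\label{eq:var}
\widehat\rho\in\arg\min\biggl\{\Bigl\|\sum_{i\in\cV}\frac{r_i^2\,u_iu_i^\top}{1+u_i^\top\rho u_i}\Bigr\|:\ \rho\succeq0,\ \tr\rho\le k\biggr\}.
\end{equation}
To \emph{round} a matrix $\rho\succeq0$, start from $\widetilde\rho=0$. While some $i$ has $|u_i^\top(\rho-\widetilde\rho)u_i|>1/2$, add $\pm(m^2/2)u_iu_i^\top$ to $\widetilde\rho$, with the sign of this discrepancy. Return the vector with entries $h_i=(u_i^\top\widetilde\rho u_i)_+$, which satisfies $|h_i-u_i^\top\rho u_i|\le1/2$ for all $i$.

We round $\widehat\rho$ to obtain $h$ and put $b_i=\max(1,h_i)$. The next fit is restricted to the convex set of matrices $\Gamma'$ with
\begin{equation}\label{eq:C}
\begin{gathered}
\|\Gamma'\|_F^2\le B,\qquad \|M^{1/2}(\Gamma'-\Gamma)\|_F^2\le k,\\
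\sum_{i=1}^n\Bigl(\frac{\omega_i\|(\Gamma'-\Gamma)^\top w_i\|^2}{b_i}-\frac1\delta\Bigr)_+\le\frac k{100}.
\end{gathered}
\end{equation}
This set always contains the current estimate $\Gamma$.

\subsection{Algorithm Overview}

The weights start so small that the zero estimate is accurate in the weighted norm. Each round reduces the weighted error and then doubles the weights, except where the variance step holds them back.

\begin{algorithm}[H]
\caption{Reweighted Pliable Lasso}\label{alg}
\begin{algorithmic}[1]
\Require Data $(X,Z,y)$ and constants $\sigma,s,\kappa,B$.
\State Set the parameters \eqref{eq:par} and $T=\lceil\log_2(nB)\rceil$. Multiply $y$ by $\sigma_0/\sigma$.
\State Assign each individual to $\cA$ or $\cV$ by an independent fair coin.
\State Initialize $\Gamma\leftarrow0$ and $\omega_i\leftarrow2^{-T}$ for all $i$.
\For{$a=1,\dots,2T$}
\State Cap the weights of all $n$ individuals at level $m$.
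\State Solve \eqref{eq:var}, round the solution to $h$, and set $b_i\leftarrow\max(1,h_i)$.
\State Replace $\Gamma$ by the minimizer of \eqref{eq:J} subject to \eqref{eq:C} with least Frobenius norm.
\State Set $\omega_i\leftarrow\min(1,2\omega_i/b_i)$ for all $i$.
\State Record $\Gamma_a\leftarrow\Gamma$ and $\cO_a\leftarrow\{i:\omega_i<1\}$.
\EndFor
\State Choose $a>T$ with the smallest $|\cO_a|$.
\State \Return $\widehat\Gamma=(\sigma/\sigma_0)\Gamma_a$ and $\cO=\cO_a$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Deterministic properties]\label{prop:alg}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Short description.} For capped weights, rounding any $\rho\succeq0$ with $\tr\rho\le9k$ takes at most $324\ell^2$ steps. The result therefore lies in a set $\cN(\omega)$ of at most $(2n+1)^{324\ell^2}$ nonnegative vectors, determined by $Z$ and $\omega$.
\item \textbf{Few flagged individuals.} On every input, Algorithm~\ref{alg} makes at most $2m(1+2Td_*)$ halvings and returns a set with $|\cO|\le5m(d_*+\ell)$.
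\end{enumerate}
\end{proposition}
\begin{proof}The proof is in Section~\ref{supp:alg}.\end{proof}

Thus the algorithm solves $O(T)$ convex programs of polynomial size, and its remaining work is polynomial in $n$, $p$, $K$, $T$ and $1/\kappa$. As is customary, we analyze the exact solutions of these programs.

\section{Extensions to fixed designs and unknown constants}\label{sec:ext}

Assumption~\ref{ass} and GRE are not nested. A selection step, based on the sample cloning device of \citet{nemirovski2000}, gives one estimator that works under either.

Draw $\xi\sim N(0,\sigma^2I_n)$ and put $y^\pm=y\pm\xi$. From $y^+$, at noise level $\sqrt2\sigma$, compute the SGPL fit and give it mass $\pi=1/2$. Also compute both of our fits for all integers $s\le n$, all $\kappa\in\{1,1/2,\dots,1/n\}$ and all $B=2^T/n$ with $T$ an integer in $[\log_2n,2n]$. Give each of these mass $\pi=1/(8n^3)$. Let $y^\dagger$ be the candidate $\widehat y$ that minimizes
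\[
\|y^--\widehat y\|^2+8\sigma^2\log(2pd/\pi).
\]

\begin{corollary}[One estimator for both settings]\label{cor}
The following statements hold, with the failure probabilities increased by $1/(pd)$.
\begin{enumerate}[label=(\roman*)]
\item If the design is fixed and the SGPL candidate satisfies the hypotheses of Theorem~1 of \citet{davoudabadi2026}, then $n^{-1}\|y^\dagger-y^*\|^2$ is bounded by a multiple of \eqref{eq:old}.
\item If the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:one} hold with $\kappa\ge1/n$ and $B\le2^n$, then $n^{-1}\|y^\dagger-y^*\|^2$ obeys the bound of that theorem, with a larger $C$ and the extra term $C\sigma^2\log(npd)/n$.
\end{enumerate}
\end{corollary}
\begin{proof}The proof is in Section~\ref{supp:cor}.\end{proof}

\section{Discussion}\label{sec:disc}

For well-conditioned Gaussian predictors, collinear, skewed or rare modifiers are not an obstacle to fast prediction rates in polynomial time. They enter the error bounds only through $D_s$, which is at most the number of active coefficients. Neither GRE nor a cone condition is needed, and under \eqref{eq:s0} the number of modifiers and the logarithm of the number of predictors contribute additively.

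Some questions remain open. Below the threshold \eqref{eq:s0}, Theorem~\ref{thm:one} can exceed the minimax rate by a logarithmic factor. We have not optimized the power of $\kappa$, and our concentration arguments use Gaussianity. Like \eqref{eq:old}, our bounds do not exploit sparsity within the block of an active predictor. Finally, the constants are large, and we have not evaluated the RPL numerically.

\newpage
\appendix
\begin{center}{\Large Supplementary material}\end{center}

\section{Theoretical proofs}

No constant $C$ in this section depends on $c_0$. We choose $c_0$ last.

\subsection{Proposition 1}\label{supp:fail}

\begin{proof}
Let $z_i=(-1)^i/n$ for $i\ge3$, and let $z_1=-z_2>0$ be such that $\sum_iz_i^2=n$. Let $\theta_1^*=n$ be the only nonzero coefficient. The SGPL minimizes $\frac12\|y-\widehat y\|^2+\sum_jN(\beta_j,\theta_j)$, where $N$ is a seminorm with $N(1,0)\le N(0,1)=:\nu$. We use nothing else about $N$.

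With probability tending to one, $\|X\|\le2\sqrt n$, $\|\epsilon\|\le\frac32\sqrt n$ and $\|X^\top\epsilon\|\ge\frac12\sqrt{np}$. We may also assume that the even rows and the odd rows of $X$ with $i\ge3$ each form a matrix with smallest singular value at least $\sqrt p$. Suppose that, on this event, $\|\widehat y-y^*\|^2\le cn$ for some $N$, where $c$ is small.

For $i\ge3$ we have $\widehat y_i-y_i^*=x_i^\top\{\widehat\beta+(-1)^i(\widehat\theta-\theta^*)/n\}$. Hence
\[
\|\widehat\beta\|^2+\|\widehat\theta-\theta^*\|^2/n^2\le10c,
\]
so $|\widehat\beta_1|\le1$ and $\widehat\theta_1\ge n/2$. Let $r=y-\widehat y$. By the KKT conditions, $(f_j,g_j)=\sum_ix_{ij}r_i(1,z_i)$ is a subgradient of $N$ at $\widehat\gamma_j$. Thus $|f_j|,|g_j|\le\nu$, and
\[
\sqrt p\,\nu\ge\|X^\top r\|\ge\tfrac12\sqrt{np}-2\sqrt c\,n,
\]
which gives $\nu\ge\sqrt n/4$. Also $f_1\widehat\beta_1+g_1\widehat\theta_1=N(\widehat\gamma_1)\ge\nu(\widehat\theta_1-1)$, so $g_1\ge\nu/2$.

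Put $\zeta_j=(x_{1j},x_{2j})$ and $v=z_1(r_1,-r_2)$. Then $|g_j-v^\top\zeta_j|\le\|X\|\|r\|/n\le4$. For large $n$ it follows that $v^\top\zeta_1\ge\nu/3$ and $\max_j|v^\top\zeta_j|\le2\nu$. Therefore
\[
\min_{\|e\|=1}\max_{j\le p}|e^\top\zeta_j|\le6\|\zeta_1\|.
\]
This inequality does not involve $N$. The $\zeta_j$ are independent standard Gaussian vectors in $\R^2$, so the left side tends to infinity in probability. The inequality thus has probability tending to zero.
\end{proof}

\subsection{Proposition 2}\label{supp:dim}

\begin{proof}
By the matroid union theorem \citep[Chapter~42]{schrijver2003}, $D_s$ is the largest total size of $s$ disjoint sets $\cI_1,\dots,\cI_s$ on each of which the $w_i$ are linearly independent, and this maximum is computable in polynomial time.

The active design has rows $x_{i\cH}\otimes w_i$. The rows in any set $\cI$ span at most $s\cdot\rank(w_i:i\in\cI)$ dimensions, so the rank is at most $D_s$. If $x_{i\cH}$ is the $a$th coordinate vector for $i\in\cI_a$, the rank equals $D_s$. Hence some minor of order $D_s$ is a nonzero polynomial in $X$, and it is nonzero almost surely.
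\end{proof}

\subsection{Proposition 3}\label{supp:alg}

\begin{proof}
\textbf{(i) Short description.} Since $\|u_iu_i^\top\|_F\le1/m$, each step lowers $\|\rho-\widetilde\rho\|_F^2$ by at least $m^2/2-m^2/4=m^2/4$. Initially this quantity is at most $(\tr\rho)^2\le81m^2\ell^2$. Each step is specified by an index and a sign.

\textbf{(ii) Few flagged individuals.} Initially $\log\det(BM)\le d_0/n\le1$. The update at the end of a round produces a matrix bounded by $M+\sum_i\omega_iw_iw_i^\top$. By \eqref{eq:u}, it raises $\log\det M$ by at most $\sum_i\|u_i\|^2\le d_*$. Each halving lowers $\log\det M$ by at least $1/(2m)$, which gives the bound on the number of halvings.

Let $e_i$ be the number of halvings of $\omega_i$, plus the sum of $\log_2b_i$ over all rounds. In each round,
\[
\sum_i\log b_i\le\sum_i(h_i-1)_+\le\sum_iu_i^\top\widehat\rho u_i\le k.
\]
Hence $\sum_ie_i\le2m(1+2Td_*)+3Tk\le5Tm(d_*+\ell)$.

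After division by $b_i$, the weight $\omega_i$ is multiplied by a factor in $[1,2]$. This factor equals $2$ in the first $T$ rounds and in every later round $a$ with $i\in\cO_a$. The weight starts at $2^{-T}$ and ends at most $1$, so there are at most $e_i$ such later rounds. Thus $\sum_{a>T}|\cO_a|\le\sum_ie_i$, and the claim follows by averaging.
\end{proof}

\subsection{Two lemmas on capped designs}

In this subsection, $u_1,\dots,u_n\in\R^{d_0}$ are any nonrandom vectors satisfying \eqref{eq:u}. That condition is preserved if some of them are shrunk or set to zero. For $U\in\R^{d_0\times p}$ write
\[
t_i(U)=\|U^\top u_i\|^2,\qquad Q(U)=\sum_i(u_i^\top Ux_i)^2 .
\]
Then $\sum_it_i(U)\le\|U\|_F^2$ and $t_i(U)\le\|U\|_F^2/m$.

We use two published bounds. For a centered Gaussian $a\times a$ matrix $N$, put
\[
\varrho^2=\max(\|\E NN^\top\|,\|\E N^\top N\|),\qquad v^2=\sup_{\|P\|_F\le1}\E\langle P,N\rangle^2 .
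\]
Then
\begin{equation}\label{eq:mat}
\E\|N\|\le C\min\bigl\{\varrho\sqrt{\log(2a)},\ \varrho+v\log^{3/2}(2a)\bigr\}.
\end{equation}
The first bound is in Theorem~4.1.1 of \citet{tropp2015}. The second follows from Theorem~1.2 of \citet{bandeira2023}, applied to the symmetric dilation of $N$. Define
\[
\eta_q^2=\frac1m\min\{q+\log^3(2d_0),\ q\log(2d_0q)\}.
\]

\begin{lemma}\label{lem:gram}
Let $\xi_i\in\R^q$ be independent Gaussian vectors with $\|\E\xi_i\|_\infty\le1$ and covariance at most $I$. Let $F_0$ and $F$ have rows $\E\xi_i\otimes u_i$ and $(\xi_i-\E\xi_i)\otimes u_i$, respectively. If $\eta_q\le1$, then
\[
\E\|F^\top F-\E F^\top F\|\le C\eta_q,\qquad
\E\|(I+F_0^\top F_0)^{-1/2}F_0^\top F\|\le C\eta_q .
\]
\end{lemma}

\begin{proof}
Let $P$ be a fixed matrix of the same size as $F$, with rows $P_i$, and put $N=P^\top F$. Independence of the rows of $F$ gives
\[
\|\E NN^\top\|\le\frac qm\|P\|^2,\qquad
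\|\E N^\top N\|\le\Bigl\|\sum_i\|P_i\|^2u_iu_i^\top\Bigr\|,\qquad
v^2\le\frac{\|P\|^2}m .
\]
For $P=F_0(I+F_0^\top F_0)^{-1/2}$ we have $\|P\|\le1$ and $\|P_i\|^2\le q/m$. The second claim follows from \eqref{eq:mat}, because $\log^3(2d_0q)\le C\{q+\log^3(2d_0)\}$.

Now let $P$ be an independent copy of $F$, with rows $\xi_i'\otimes u_i$. The matrix $\sum_i\|\xi_i'\|^2u_iu_i^\top$ is the sum of the $q$ diagonal blocks of $P^\top P$. Conditionally on $P$, we therefore have $\varrho^2\le q\|P\|^2/m$, and so $\E\|P^\top F\|\le C\eta_q\E\|F\|$. Write $e=\E\|F^\top F-\E F^\top F\|$. By Jensen's inequality and the rotation $(F,P)\mapsto(F+P,F-P)/\sqrt2$,
\[
e\le\E\|F^\top F-P^\top P\|\le2\E\|P^\top F\|\le C\eta_q\sqrt{1+e},
\]
where we used $\E F^\top F\preceq I$. Hence $e\le C\eta_q$.
\end{proof}

Part (iii) of the next lemma is Maurey's sampling argument, used in this way by \citet{oliveira2016}.

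\begin{lemma}\label{lem:design}
Let the $x_i$ satisfy Assumption~\ref{ass}, and let $m\ge C\log(2d_0)$.
\begin{enumerate}[label=(\roman*)]
\item If $\xi_i$ are independent Gaussian scalars with $|\E\xi_i|\le1$ and variance at most $1$, then with probability at least $1-2e^{-m/8}$,
\[
\Bigl\|\sum_i\xi_i^2u_iu_i^\top\Bigr\|\le9,\qquad\sum_i\xi_i^2\|u_i\|^2\le9d_* .
\]
\item Let $q\ge s$, $x>0$ and $\eta=\eta_{\min(q,p)}\le1$. With probability at least $1-e^{-x}$, every $U$ with at most $q$ nonzero columns satisfies
\[
Q(U)\ge\frac\kappa2\sum_it_i(U)-C\eta\|U\|_F^2-2(q\ell+x)\max_it_i(U).
\]
\item Suppose that $\|\sum_ix_{ij}^2u_iu_i^\top\|\le9$ for every $j$. For every $U$ and $\tau>0$, there is a matrix $\widetilde U$ with at most $4\|U\|_{2,1}/\tau$ nonzero columns such that
\[
\|\widetilde U-U\|_F^2+Q(\widetilde U-U)\le20\tau\|U\|_{2,1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:gram} with $q=1$. It gives $\E\|F_0+F\|\le1+\sqrt{1+C\eta_1}\le5/2$. Also $\E\|F_0+F\|_F\le2\sqrt{d_*}$. Both norms are $m^{-1/2}$-Lipschitz functions of standard Gaussian variables, so each exceeds its mean by $1/2$ with probability at most $e^{-m/8}$. The claim follows since $d_*\ge1$.

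(ii) Fix a set $S$ of at most $q$ columns, and apply Lemma~\ref{lem:gram} to $\xi_i=x_{iS}$. With probability at least $1/2$, both norms in that lemma are at most $C\eta$. On that event, for $U$ supported on $S$ and $f=\operatorname{vec}(U_S)$,
\begin{align*}
Q(U)&\ge\|F_0f\|^2+\kappa\sum_it_i(U)-C\eta\|f\|^2-2C\eta\|f\|(\|F_0f\|+\|f\|)\\
&\ge\kappa\sum_it_i(U)-C'\eta\|U\|_F^2 .
\end{align*}
By Gaussian isoperimetry and $\Sigma_i\preceq I$, with probability at least $1-e^{-(q\ell+x)}$ we can write $x_{iS}=x_i'+e_i$, where $(x_i')_i$ belongs to that event and $\sum_i\|e_i\|^2\le2(q\ell+x)$. Now use $(a+b)^2\ge a^2/2-b^2$ and $(u_i^\top U_Se_i)^2\le t_i(U)\|e_i\|^2$. A union bound over the at most $e^{q\ell}$ sets $S$ proves the claim.

(iii) Independently for each nonzero column, put $\widetilde U_j=U_j/\pi_j$ with probability $\pi_j=\min(1,\|U_j\|/\tau)$, and $\widetilde U_j=0$ otherwise. The expected number of nonzero columns is at most $\|U\|_{2,1}/\tau$. The expected error is at most $10\sum_j(1/\pi_j-1)\|U_j\|^2\le10\tau\|U\|_{2,1}$. By Markov's inequality, both conclusions hold with positive probability.
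\end{proof}

\subsection{Theorem 1}\label{supp:main}

\begin{proof}
We work on the scale of the algorithm, where the noise variance is $\sigma_0^2\le1$ and $\|\Gamma^*\|_F^2\le B$. Within a round, $\omega$, $M$ and $u_i$ denote the values after capping. Let $\Gamma$ and $\Gamma^+$ be the estimates before and after the fit, and put
\[
U=M^{1/2}(\Gamma-\Gamma^*),\qquad U^+=M^{1/2}(\Gamma^+-\Gamma^*),\qquad t_i=t_i(U),\qquad t_i^+=t_i(U^+).
\]
Write $Q_\cA$ and $Q_\cV$ for the sum $Q$ restricted to $\cA$ and $\cV$. By \eqref{eq:par}, $s\ell=\delta^3k$ and $\lambda\sqrt{sk}=\delta k$.

\medskip\noindent\textbf{Step 1: Histories.}
A \emph{history} is a sequence of fewer than $2T$ vectors that can be substituted for $h$ in the successive rounds, each taken from the current set $\cN(\omega)$. The set of histories, and the weights that each produces, are nonrandom. For a fixed history and a fixed $h\in\cN(\omega)$ in the next round, $\Gamma$ and $\Gamma^+$ depend only on the split and on the data in $\cA$.

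For $h,h'\in\cN(\omega)$, with $b_i=\max(1,h_i)$, define
\[
\cI=\{i:h_i'\ge(1/\delta-1/2)b_i\},\qquad a_i=1/(1+\delta h_i').
\]
By Proposition~\ref{prop:alg}(i) and \eqref{eq:s0}, the number of triples consisting of a history, $h$ and $h'$ is at most
\[
2T(2n+1)^{324\ell^2(2T+1)}\le e^{Cs}.
\]

\medskip\noindent\textbf{Step 2: A good event.}
Let $G=\sum_{i\in\cA}\sqrt{\omega_i}\epsilon_iu_ix_i^\top$. We claim that, with probability at least $1-e^{-s}$, the following statements hold for every triple.
\begin{enumerate}[label=(E\arabic*)]
\item For $f_i=a_i$ and for $f_i=1\{i\in\cI\}$, we have $\|\sum_{\cA}f_iu_iu_i^\top-\sum_{\cV}f_iu_iu_i^\top\|\le\delta$.
\item $\|\sum_{\cA}x_{ij}^2u_iu_i^\top\|\le9$ for all $j$, and $\|G_S\|_F\le\lambda\sqrt s/2$ for all sets $S$ of at most $s$ columns.
\item Every $V$ with at most $40s/\delta$ nonzero columns satisfies
\[
Q_\cA(V)\ge\frac\kappa2\sum_{\cA}a_it_i(V)-C\delta\|V\|_F^2-C\delta^2k\max_ia_it_i(V).
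\]
\item $\|\sum_{\cV}r_i^2u_iu_i^\top/(1+t_i)\|\le9$, and
\[
\sum_{\cI\cap\cV}t_i1\{r_i^2\ge\kappa t_i/4\}\ge\frac12\sum_{\cI\cap\cV}t_i-\delta\|U\|_F^2 .
\]
\item $Q_\cV(U^+)\le4\|U^+\|_F^2$, and the set $\cO'$ recorded at the end of the round satisfies $\sum_{\cO'}\epsilon_i^2\le\sigma_0^2(2|\cO'|+Cs)$.
\end{enumerate}
By Step 1, it suffices to bound each failure probability by $e^{-C's}$ for one triple, where $C'$ is a large absolute constant. Note that \eqref{eq:s0} implies $2d_0\le e^s$ and $p\le e^{2s}$, and that $m\delta^2\ge s/c_0$.

The sum in (E1) is a matrix Rademacher series with variance parameter at most $1/m$. It exceeds $\delta$ in norm with probability at most $2d_0e^{-m\delta^2/2}$ \citep[Theorem~4.1.1]{tropp2015}.

For the other statements, condition on the split. The first part of (E2) is Lemma~\ref{lem:design}(i). For the second part, apply that lemma to $\epsilon_i/\sigma_0$ and then condition on $\epsilon$. The matrix $G_S$ is then centered Gaussian, and its covariance has norm at most $9\sigma_0^2$ and trace at most $9\sigma_0^2sd_*$. Gaussian concentration and a union bound over at most $e^{s\ell}$ sets give
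\[
\|G_S\|_F\le C\sigma_0\sqrt{s(d_*+\ell)}=C\sqrt{s\ell}\le\lambda\sqrt s/2 .
\]

For (E3), apply Lemma~\ref{lem:design}(ii) to the vectors $\sqrt{a_i}u_i$, $i\in\cA$, with $q=40s/\delta$ and $x=C's$. Here $a_i\le1$ and $q\ell+x\le C\delta^2k$, while \eqref{eq:s0} gives $\eta^2\le(q+s)/m\le41\delta^2$.

For (E4), condition also on the data in $\cA$. The residuals $r_i$, $i\in\cV$, are then independent centered Gaussians with variances in $[\kappa t_i,1+t_i]$. The first part is Lemma~\ref{lem:design}(i). In the second part, each indicator has mean at least $1/2$, and $\sum_it_i^2\le\|U\|_F^4/m$. Hoeffding's inequality bounds the failure probability by $e^{-2m\delta^2}$.

Under the same conditioning, $Q_\cV(U^+)^{1/2}$ has mean at most $\|U^+\|_F$ and Lipschitz constant at most $\|U^+\|_F/\sqrt m$. This gives the first part of (E5). The second part is a chi-square tail bound, applied unconditionally to the nonrandom set $\cO'$.

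From now on we work on this event and follow the history that the algorithm actually produces. We prove by induction that
\begin{equation}\label{eq:inv}
\|U\|_F^2\le k
\end{equation}
in every round. In the first round $M\preceq2B^{-1}I$ and $\Gamma=0$, so $\|U\|_F^2\le2\le k$. Assume \eqref{eq:inv} for the current round.

\medskip\noindent\textbf{Step 3: The true coefficients are feasible.}
The matrix $UU^\top$ is feasible in \eqref{eq:var}, so by (E4) the optimal value is at most $9$. Rounding gives $1+u_i^\top\widehat\rho u_i\le\frac52b_i$. Taking the inner product with $UU^\top$, we obtain
\begin{equation}\label{eq:res}
\sum_{\cV}r_i^2t_i/b_i\le23k .
\end{equation}
Let $h'$ be the rounding of $UU^\top$. The corresponding set $\cI$ contains every $i$ with $t_i/b_i>1/\delta$, and every $i\in\cI$ has $t_i/b_i\ge1/(2\delta)$. Since $\kappa/\delta=1/c_0$, \eqref{eq:res} implies
\[
\sum_{\cI\cap\cV}t_i1\{r_i^2\ge\kappa t_i/4\}\le184c_0k .
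\]
By (E4), $\sum_{\cI\cap\cV}t_i\le Cc_0k$. By (E1), $\sum_{\cI\cap\cA}t_i\le\sum_{\cI\cap\cV}t_i+\delta k$. Therefore
\begin{equation}\label{eq:flat}
\sum_i(t_i/b_i-1/\delta)_+\le\sum_{\cI}t_i\le Cc_0k\le k/100 .
\end{equation}
Together with \eqref{eq:inv}, this shows that $\Gamma^*$ satisfies \eqref{eq:C}.

\medskip\noindent\textbf{Step 4: The basic inequality.}
By \eqref{eq:C} and \eqref{eq:inv}, $\|U^+\|_F\le2\sqrt k$. Sort the columns of $U^+$ by decreasing norm and split them into batches of size $s$. The Frobenius norms of the batches sum to at most $\|U^+\|_F+\|U^+\|_{2,1}/\sqrt s$. Hence, by (E2),
\[
\langle G,U^+\rangle\le\tfrac\lambda2\bigl(\sqrt s\|U^+\|_F+\|U^+\|_{2,1}\bigr).
\]
Since $J(\Gamma^+)\le J(\Gamma^*)$ and $\Gamma^*$ has at most $s$ nonzero columns,
\[
\tfrac12Q_\cA(U^+)\le\langle G,U^+\rangle+\lambda\bigl(2\sqrt s\|U^+\|_F-\|U^+\|_{2,1}\bigr).
\]
Combining these inequalities gives
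\begin{equation}\label{eq:basic}
Q_\cA(U^+)+\lambda\|U^+\|_{2,1}\le5\lambda\sqrt s\|U^+\|_F\le10\delta k .
\end{equation}

\medskip\noindent\textbf{Step 5: Contraction.}
Apply Lemma~\ref{lem:design}(iii) on $\cA$ to $U^+$, with $\tau=\lambda$. By \eqref{eq:basic}, we obtain $V$ with at most $40\delta k/\lambda^2=40s/\delta$ nonzero columns and
\[
\|V-U^+\|_F^2+Q_\cA(V-U^+)\le200\delta k .
\]
Thus $\|V\|_F^2\le9k$ and $Q_\cA(V)\le C\delta k$. Now let $h'$ be the rounding of $VV^\top$. The corresponding $a_i$ satisfy
\[
\tfrac13\min\{t_i(V),1/\delta\}\le a_it_i(V)\le1/\delta .
\]
By (E3), $\sum_\cA a_it_i(V)\le C\delta k/\kappa=Cc_0k$. By (E1), a bound of the same form holds for the sum over all $i$. Since $t_i^+\le2t_i(V)+2t_i(V-U^+)$, we conclude that
\[
\sum_i\min(t_i^+,1/\delta)\le Cc_0k .
\]
Next, $t_i^+\le2t_i+2t_i(U^+-U)$. The last constraint in \eqref{eq:C} and \eqref{eq:flat} therefore give $\sum_i(t_i^+/b_i-4/\delta)_+\le k/25$. As $b_i\ge1$, we obtain
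\begin{equation}\label{eq:contract}
\sum_it_i^+/b_i\le4\sum_i\min(t_i^+,1/\delta)+k/25\le k/4 .
\end{equation}
The weights in the next round are at most $2\omega_i/b_i$. The left side of \eqref{eq:inv} in that round is thus at most
\[
B^{-1}\|\Gamma^+-\Gamma^*\|_F^2+2\sum_it_i^+/b_i\le4+k/2\le k .
\]
This completes the induction.

\medskip\noindent\textbf{Step 6: The returned round.}
Every $i\notin\cO$ has $\omega_i\ge\omega_i/b_i\ge1/2$. By \eqref{eq:contract}, \eqref{eq:basic} and (E5),
\[
\sum_{i\notin\cO}\|(\Gamma^+-\Gamma^*)^\top w_i\|^2\le k/2,\qquad
\sum_{i\notin\cO}(\widehat y_i-y_i^*)^2\le2Q_\cA(U^+)+2Q_\cV(U^+)\le Ck .
\]
Proposition~\ref{prop:alg}(ii) gives $\sigma_0^2|\cO|\le5k$. By \eqref{eq:fit} and (E5), $\sum_{\cO}(\widehat y_i-y_i^*)^2=\sum_{\cO}\epsilon_i^2\le Ck$. On the original scale, therefore,
\[
n\mathcal L\le Ck\sigma^2/\sigma_0^2=C\sigma^2m(d_*+\ell)=C\sigma^2(D_s+s\ell)/\delta^3 .\qedhere
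\]
\end{proof}

\subsection{Theorem 2}\label{supp:one}

\begin{proof}
Take $\sigma=1$. The weights are now nonrandom. Just after a weight is halved, its leverage exceeds $1/(2m)$, and halving other weights can only increase that leverage. By \eqref{eq:u},
\[
|\cO|\le2md_*=2D_s\log(2pd)/\delta^3 .
\]
Let $G=\sum_i\sqrt{\omega_i}\epsilon_iu_ix_i^\top$. The following statements hold together with probability at least $1-1/(pd)$.
\begin{enumerate}[label=(\alph*)]
\item The conclusions of Lemma~\ref{lem:design}(i) hold for every column of $X$.
\item $\max_j\|G_j\|\le C\{d_*+\log(2pd)\}^{1/2}\le\lambda/2$. This follows from (a) and Gaussian concentration given $X$.
\item $Q(V)\ge\frac\kappa2\sum_it_i(V)-C\delta\|V\|_F^2$ for every $V$ with at most $q=16s/\delta$ nonzero columns. This is Lemma~\ref{lem:design}(ii) with $x=3\log(2pd)$, since $\eta^2$ and $(q\ell+x)/m$ are both at most $C\delta^2$.
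\item $\sum_{\cO}\epsilon_i^2\le2|\cO|+C\log(2pd)$.
\end{enumerate}
Put $U=M^{1/2}(\widehat\Gamma-\Gamma^*)$. From $J(\widehat\Gamma)\le J(\Gamma^*)$ and (b),
\[
Q(U)+\lambda\|U\|_{2,1}\le4\lambda\sqrt s\|U\|_F .
\]
If $U\ne0$, apply Lemma~\ref{lem:design}(iii) with $\tau=\delta\|U\|_F/\sqrt s$. The approximation has at most $16s/\delta$ nonzero columns and error at most $80\delta\|U\|_F^2$. Using (c) for it gives
\[
\kappa\sum_it_i(U)\le CQ(U)+C\delta\|U\|_F^2 .
\]
Moreover $\sum_it_i(U)=\|U\|_F^2-B^{-1}\|\widehat\Gamma-\Gamma^*\|_F^2\ge\|U\|_F^2-4$. For small $c_0$, these inequalities imply
\[
\|U\|_F^2+Q(U)\le Cs\lambda^2/\kappa^2\le CD_s\log(2pd)/\delta^3 .
\]
Unflagged individuals have weight $1$, so their contribution to $n\mathcal L$ is at most $\|U\|_F^2+Q(U)$. The contribution of flagged individuals is controlled by (d) and the bound on $|\cO|$.
\end{proof}

\subsection{Corollary 1}\label{supp:cor}

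\begin{proof}
Condition on $X$, $y^+$ and the random splits. The candidates are then fixed, and $y^--y^*\sim N(0,2\sigma^2I_n)$. For a candidate with mass $\pi$, put $L=\|\widehat y-y^*\|^2$ and $x=\log(2pd/\pi)$. With probability at least $1-1/(pd)$, every candidate satisfies
\[
2|\langle y^--y^*,\widehat y-y^*\rangle|\le4\sigma\sqrt{xL}\le L/2+8\sigma^2x .
\]
Its selection criterion, minus $\|y^--y^*\|^2$, then lies between $L/2$ and $3L/2+16\sigma^2x$. Hence
\[
\|y^\dagger-y^*\|^2\le3L+32\sigma^2x
\]
for every candidate.

For (i), take the SGPL candidate. Column normalization implies $\phi\le1$, so the term $\sigma^2\log(4pd)/n$ is absorbed by \eqref{eq:old}; the statement is vacuous if $pd=1$. For (ii), take the candidate with the given $s$, with $T=\lceil\log_2(nB)\rceil$, and with the largest grid value not exceeding $\kappa$. Its hypotheses hold, and this grid value is at least $\kappa/2$.
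\end{proof}

\end{document}
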